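# Worst-Case Loss of Reduced Disturbance Feedback Policies in Risk-Averse Receding Horizon Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much feasibility risk-averse model predictive control (MPC) gives up when it uses fewer disturbance feedback gains. We consider a linear time-invariant plant with a scalar disturbance, a horizon $N$, and time-invariant symmetric polyhedral constraints, tightened as proposed by Dixit, Ahmadi and Burdick. The *loss* of a family of policies is the factor by which it lowers the largest certifiable disturbance risk at the zero initial state, relative to all affine policies.

We prove that the least worst-case loss attainable with $rN$ gains per input is $\Theta(rN^{1/r})$ for $r\le\log N$, and $\Theta(\log N/\log(2r/\log N))$ for $\log N<r\le N$. Piecewise Toeplitz policies attain it. The lower bound covers every semialgebraic parameterization that may depend on the plant but not on the constraints, and it uses plants whose size grows with $N$. For the usual Toeplitz policy on plants with $n$ states, the worst-case loss lies between $\min\{n,N\}-1$ and $\min\{N,O(n\log^2N)\}$. If a separate terminal set is allowed, that loss is unbounded already for two states.

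## 1. Introduction

A robot that plans under uncertainty must decide both where to go and how to react to the disturbances it will meet. A plan that includes these reactions needs smaller safety margins. It also has more decision variables, which matters when the plan is recomputed at every sampling instant.

In MPC, the reactions are commonly modeled by affine disturbance feedback [3, 4]. This keeps polyhedral constraints convex, but it takes order $N^2$ gains over a horizon $N$. Dixit, Ahmadi and Burdick [1] combine disturbance feedback with coherent risk measures [2] for motion planning. To keep their program small, they tighten the risk constraints by an $\ell_1$ norm and adopt the simplified affine disturbance feedback (SADF) of Zhang and Ohtsuka [5]. The SADF gain matrix is Toeplitz, so it has only order $N$ gains. In [1] this choice is supported by an equivalence with affine state feedback. As our examples show, that equivalence does not extend to the time-varying state feedback of [4].

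Toeplitz structure is also used in tube MPC [6, 7, 8]. The closest result on its cost is due to Shamma and Dahleh [9]: over an infinite horizon, linear time-varying controllers reject bounded disturbances no better than time-invariant ones. Other work compares affine with nonlinear policies, which are no better for scalar robust problems [10] but can be better in general [11]. We know of no earlier worst-case bounds for Toeplitz feedback over a finite horizon, which is the setting of the finite-time tasks in [1], or for general policies with a given number of gains.

This paper determines how far the policy in [1] can be improved within the affine class. For a scalar disturbance and time-invariant symmetric constraints, we find the trade-off between the number of gains and the worst-case loss up to absolute constants (Theorem 4). SADF can lose a factor of order $N$. Twice as many gains reduce this to order $\sqrt N$, and no constraint-independent semialgebraic family of that size does better. A fixed loss $R$ takes $N^{1+\Theta(1/R)}$ gains per input. We then show that a large loss needs a large state: for $n\le N$, the worst-case loss of SADF is linear in $n$ up to a factor $\log^2N$ (Theorem 6). Neither upper bound survives a separate terminal set (Proposition 1).

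Two of the ideas come from elsewhere. Averaging time shifts of a controller is the classical route to results such as [9]. Our two base-$b$ partitions, and the shape of the trade-off, parallel the static-to-dynamic transformations of data structures in [12, 13].

Section 2 recalls the tightening and some facts on dimension. Section 3 defines the loss, and Section 4 bounds it. Section 5 evaluates the bounds on examples, and Section 6 discusses their limits. The lemmas are proved in the Appendix.

**Notation:** Logarithms are in base 2, and $a\lesssim b$ means $a\le cb$ for an absolute constant $c$. A sequence $(u_s)$ is identified with the series $u(w)=\sum_su_sw^s$. The most frequent indices are:

- $k$ for a time in the horizon,
- $m$ for the time at which a disturbance acts,
- $s$ for the lag since that disturbance entered the state.

## 2. Preliminaries

### 2.1. Coherent risk measures and constraint tightening

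A risk measure $\rho$ is *coherent* if it is monotone, translation equivariant, positively homogeneous and subadditive [2]. We also take it to be law invariant, as are the conditional and entropic values-at-risk (CVaR and EVaR). For i.i.d. scalar disturbances $\delta_m$, these properties give

$$\rho\Big(c+\sum_m a_m\delta_m\Big)\le c+\|a\|_1\,\rho(|\delta|). \tag{1}$$

The right-hand side is the tightening of [1, Lemma 1].

### 2.2. Semialgebraic sets

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Examples are linear subspaces, their finite unions, and images of rational maps. We use the following facts about such a set $S$ [14, Chapters 2 and 9].

1. The closure of $S$ is semialgebraic and has the same dimension.
2. Any coordinate projection of $S$ is semialgebraic and has dimension at most $\dim S$.
3. If every fiber of that projection has dimension at most $d$, then $\dim S$ exceeds the dimension of the projection by at most $d$.

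## 3. Problem Statement

Consider the plant and policy

$$x_{k+1}=Ax_k+Bu_k+D\delta_k,\qquad u_k=\eta_k+\sum_{m<k}K_{k,m}\delta_m,$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^q$. The policy is *SADF* if $K_{k,m}$ depends only on $k-m$. We include an input $u_N$ to make the index ranges uniform. It affects no constrained state and can be discarded.

**Assumption 1.** The disturbances are scalar and i.i.d., as in the examples of [1].

**Assumption 2.** For $k=1,\dots,N$, the constraints are $\rho(\pm(Cx_k+Gu_k)_i)\le1$ for finitely many rows $i$. The matrices $C$ and $G$ do not depend on $k$, and each row involves only the state or only the input.

Write $u^m_s=K_{m+1+s,m}$. The response to $\delta_m$, which we call *column* $m$, is

$$x^m_0=D,\qquad x^m_{s+1}=Ax^m_s+Bu^m_s,\qquad z^m_s=Cx^m_s+Gu^m_s,\qquad 0\le s<N-m.$$

The *width* of a policy is its largest tightening coefficient,

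$$W(K)=\max_i\ \max_{0\le k<N}\ \sum_{m=0}^{k}|z^m_{k-m,i}|. \tag{2}$$

At $x_0=0$, the constraints tightened by (1) can be met with gains $K$ exactly when $\rho(|\delta|)W(K)\le1$. Thus $1/W(K)$ is the largest disturbance risk that $K$ certifies.

**Definition 1 (Loss and budget).** For a problem with $\min_KW(K)>0$, the loss of a nonempty family $\mathcal K$ of gains is

$$\operatorname{loss}(\mathcal K)=\frac{\inf_{K\in\mathcal K}W(K)}{\min_KW(K)}.$$

Its *worst-case loss on a plant* is the supremum over all constraints satisfying Assumption 2. The family has *budget* $r$ if it is semialgebraic of dimension at most $rNq$.

SADF has budget 1. A family may depend on the plant, but it is fixed before the constraints are known. Without this restriction a single precomputed policy would suffice.

**Remark 1.** An upper bound on the loss also applies away from $x_0=0$. Suppose $(\eta,K)$ is feasible at $x_0$ with risk $\rho(|\delta|)$, and $W(K')\le RW(K)$. Then $(\theta\eta,K')$ is feasible at $\theta x_0$ with risk $(1-\theta)\rho(|\delta|)/R$, for every $\theta\in[0,1]$.

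**Problem 1.** *Find the least worst-case loss that a budget $r$ can guarantee, and the worst-case loss of SADF on plants with $n$ states.*

## 4. Loss of Reduced Feedback Policies

We first construct families with small loss and prove that they are optimal up to constants. We then bound the loss of SADF by the state dimension, and finally add a terminal set.

### 4.1. Piecewise Toeplitz Policies

Partition $\{0,\dots,N-1\}$ into intervals, called blocks. A policy is *piecewise Toeplitz* if $u^m_s$ depends only on $s$ and on the block containing $m$. With $r$ blocks these policies form a linear family of budget $r$, so the tightened constraints stay convex.

**Lemma 1 (Averaging).** *Let $b\ge2$ and $h\ge1$ be integers with $b^h>N$. There are two partitions, depending only on $b$ and $N$, whose piecewise Toeplitz families satisfy the following for every problem under Assumptions 1 and 2:*

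1. *the first has at most $h$ blocks and loss at most $h(b-1)$;*
2. *the second has at most $h(b-1)$ blocks and loss at most $2h-1$.*

*Proof.* See Appendix A. ∎

### 4.2. A Lower Bound for Every Parameterization

Let $\Sigma_q$ be the plant with $q$ inputs whose state stores the last $N$ inputs and the last $N$ disturbances. Its state constraints produce exactly the outputs

$$z^m(w)=f(w)u^m(w)+g(w)\pmod{w^{N-m}}, \tag{3}$$

where $g$ is any polynomial and $f$ is any polynomial row vector with $f(0)=0$.

On this plant we can offer the controller several maneuvers, some of which are admissible only for later disturbances. Each maneuver takes almost $Nq$ numbers to describe, so a family of budget $r$ can use only $r$ independent ones. Reusing an early maneuver then makes constraint loads coincide in time. The next lemma expresses this in terms of intervals.

**Lemma 2 (Reduction to intervals).** *Let $0=t_0<t_1<\dots<t_Q=M\le N/(2r+2)$ be integers, and let $q=(2r+2)Q$. Suppose a family of budget $r$ has finite worst-case loss $\mathcal R$ on $\Sigma_q$. Then there are indices $e_0,\dots,e_{M-1}\in\{0,\dots,Q-1\}$ such that:*

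1. *$t_{e_m}\le m$ for every $m$;*
2. *the $e_m$ take at most $r$ distinct values;*
3. *at most $\mathcal R$ of the integer intervals $(m-t_{e_m+1},\,m]$ are pairwise disjoint.*

*Proof.* See Appendix B. ∎

**Lemma 3 (Interval counting).** *Let $0\le e_m\le m$, for $0\le m<M$, be integers taking at most $r$ values. Suppose at most $R$ of the intervals $[m-e_m,m]$ are pairwise disjoint, where $R$ is a positive integer. Then*

$$M+1\le\Big(\frac{4\max\{r,R\}}{\min\{r,R\}}\Big)^{\min\{r,R\}}.$$

*Proof.* See Appendix C. ∎

Put $\ell=\log N$ and

$$\Lambda(r,N)=\begin{cases}rN^{1/r},&r\le\ell,\\[2pt] \ell/\log(2r/\ell),&r>\ell.\end{cases}$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $N\ge8$ and $1\le r\le N$ be integers.*

*(a) A piecewise Toeplitz family of budget $r$, whose partition depends only on $r$ and $N$, has loss at most $5\Lambda(r,N)$ on every problem.*

*(b) For some $q\le N$, every family of budget $r$ has worst-case loss at least $\Lambda(r,N)/224$ on $\Sigma_q$.*

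*(c) For $q=2(r+1)^2$, every family of budget $r$ has worst-case loss at least $\lfloor(N/(2r+2))^{1/r}\rfloor$ on $\Sigma_q$.*

Part (c) shows that, for fixed $r$, the exponent $1/r$ is already forced with a fixed number of inputs.

*Proof.* (a) If $r\le\ell$, use the first partition of Lemma 1 with $h=r$ and $b=\lfloor N^{1/r}\rfloor+1$. Its loss is at most $\Lambda$.

If $r>\ell$, use the second partition with $b=\lfloor r/\ell\rfloor+1$ and $h=\lfloor\ell/\log b\rfloor+1$. When $b=2$ we have $h\le r$. When $b\ge3$ we have $h\le\ell$, because $\ell\ge3$. In both cases there are at most $h(b-1)\le r$ blocks. Since $b^2\ge2r/\ell$, we get $h\le2\Lambda+1$. As $\Lambda\ge1$, the loss is at most $4\Lambda+1\le5\Lambda$.

(b) We may assume that the worst-case loss is finite. Let $M=\lfloor N/(2r+2)\rfloor$. If $M\ge1$, apply Lemma 2 with $t_i=i$, and let $R$ be the largest number of pairwise disjoint intervals. If $M=0$, take $q=R=1$. In either case the worst-case loss is at least $R$. Since $N\le4r(M+1)$, Lemma 3 gives

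$$N\le4r\Big(\frac{4\max\{r,R\}}{\min\{r,R\}}\Big)^{\min\{r,R\}}. \tag{4}$$

This also holds with $R$ replaced by any larger integer.

Suppose $R\ge r$. Since $(4r)^{1/r}\le4$, inequality (4) gives $R\ge rN^{1/r}/16$, which settles the case $r\le\ell$. If $r>\ell$, then $R>\ell\ge\Lambda$.

Suppose $R<r$. Then $4r\le(4r/R)^R$, so $\ell\le2R\log(4r/R)$. Put $x=\ell/R$ and $y=\max\{1,\log(2r/\ell)\}$. We obtain

$$x\le2\log(2x)+2y\le x/2+5+2y,$$

and hence $x\le14y$. If $r>\ell$, this says $R\ge\Lambda/14$. If $r\le\ell$, it says $R\ge\ell/14$. In that case (4) with $r$ in place of $R$ gives $N^{1/r}\le16$, so $\Lambda\le16\ell\le224R$.

(c) Let $b$ be the claimed bound. We may assume that $b\ge2$ and that the worst-case loss is finite. Apply Lemma 2 with $Q=r+1$ and $t_i=b^{i-1}$ for $i\ge1$. Since $e_0=0$, some $i\in\{1,\dots,r\}$ differs from every $e_m$. For $m=jt_i$ with $1\le j<b$, it follows that $e_m<i$, so the interval of $m$ lies in $((j-1)t_i,jt_i]$. Together with the interval $\{0\}$ of $m=0$, these are $b$ disjoint intervals. ∎

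**Remark 2.** The growth of the loss is not an artifact of the tightening. Suppose $\delta$ is symmetric and $\rho(\delta)>0$. Exact risk constraints replace the $\ell_1$ norm in (2) by

$$\|a\|_\rho=\rho\Big(\sum_ma_m\delta_m\Big)\Big/\rho(\delta).$$

This norm is invariant under permutations and sign changes and is at most $\|a\|_1$. Lemma 1 then holds with the same proof. In the last step of Appendix B, $R$ disjoint intervals give a loss of at least $\rho(\delta_1+\dots+\delta_R)/\rho(\delta)$, by convexity. For CVaR and EVaR, with a fixed confidence level and a fixed finitely supported noise law, this is of order $\sqrt R$.

### 4.3. Dependence on the State Dimension

The plants $\Sigma_q$ have many states. We now show that a large loss requires this. Pairing a dual trajectory with a state trajectory gives a matrix of rank at most $n$, and the next lemma bounds how much such a matrix can change along its diagonal. For a probability vector $\mu$, write $\langle y,z\rangle=\sum_i\mu_iy_iz_i$.

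**Lemma 5 (One time scale).** *There is an absolute constant $c_0\ge1$ with the following property. Let $L$ be an integer with $2\le L\le N/(c_0n\log^2N)$, and let $T=N-L+1$. Suppose that:*

1. *$p_t\in\mathbb R^n$ and $y_t$ are given for $t\ge0$, both vanish for $t\ge N$, and $\|y_t\|_\infty\le1$;*
2. *$\psi_s\in\mathbb R^n$ is given for $s\le T$ and vanishes for $s\le0$;*
3. *$\zeta_s$ is given for $s<T$, vanishes for $s<0$, and each of its coordinates has absolute sum at most $6$ over any $L$ consecutive lags;*
4. *$p_t^\top\psi_s-p_{t+1}^\top\psi_{s+1}=\langle y_t,\zeta_s\rangle$ for all $t\ge0$ and $s<T$.*

*Then $\big|\sum_{s=0}^{T-1}\langle y_s,\zeta_s\rangle\big|\lesssim n\log N$.*

*Proof.* See Appendix D. ∎

**Theorem 6.** *Let Assumptions 1 and 2 hold, with $n,N\ge2$. The supremum $\mathcal L(n,N)$ of the loss of SADF over all problems with $n$ states satisfies*

$$\min\{n,N\}-1\ \le\ \mathcal L(n,N)\ \le\ \min\{N,\ c\,n\log^2N\}$$

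*for an absolute constant $c$. The lower bound needs only one input. The upper bound holds for any number of inputs and constraints.*

*Proof.* **Lower bound.** Let $d=\min\{n,N\}-1$ and $\lambda\ge2$. Take one state with $\xi_{k+1}=\lambda(\xi_k-u_k)+\delta_k$ and $d$ states that store the last $d$ inputs. Any remaining states are idle. Use the constraint rows

$$u_k,\qquad \frac{\xi_k}{2\lambda^{N-2}},\qquad \sum_{j=1}^d\sigma_ju_{k-j}\quad\text{for }\sigma\in\{\pm1\}^d.$$

The last group limits the total effort over any $d$ consecutive steps. The policy whose only nonzero gain is $K_{1,0}=1$ has width 1.

Let an SADF policy with gains $u^m_s=g_s$ have width $R$. The first row gives $\sum_s|g_s|\le R$. The second row, at lag $N-1$, gives $|1-\sum_{s\le N-2}\lambda^{-s}g_s|\le2R/\lambda$. Hence $g_0\ge1-3R/\lambda$.

For each lag $s=1,\dots,d$, multiply the output of the third row by $\sigma_s$ and average over $\sigma$. The result is $g_0$. Therefore $R\ge d(1-3R/\lambda)$, and we let $\lambda\to\infty$.

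**Upper bound.** The bound $N$ is the first part of Lemma 1 with $h=1$ and $b=N+1$. For the other bound, scale the constraints so that an optimal affine policy, with columns $(x^m,u^m,z^m)$, has width 1.

The least SADF width is $V=\min\max_i\sum_{s<N}|z_{s,i}|$, where the minimum is over all responses that start at $D$. By linear programming duality there are a probability vector $\mu$ and vectors $y_s$ with $\|y_s\|_\infty\le1$ such that $\sum_{s<N}\langle y_s,z_s\rangle$ has minimum $V$ over these responses. This sum is affine in the inputs, so it is constant.

Put $y_t=0$ and $p_t=0$ for $t\ge N$, and $p_t=A^\top p_{t+1}+C^\top\operatorname{diag}(\mu)y_t$ for $t<N$. Constancy means $B^\top p_{t+1}+G^\top\operatorname{diag}(\mu)y_t=0$. Hence

$$p_t^\top x-p_{t+1}^\top(Ax+Bu)=\langle y_t,Cx+Gu\rangle\qquad\text{for all }x,u\text{ and }t\ge0. \tag{5}$$

For a power of two $L\le N$, define

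$$\bar x^L_s=\frac1L\sum_{m<L}x^m_s,\qquad \bar z^L_s=\frac1L\sum_{m<L}z^m_s,\qquad S_L=\sum_{s=0}^{N-L}\langle y_s,\bar z^L_s\rangle .$$

Then $S_1=V$. When $m<L$ and $s$ ranges over $L$ consecutive lags, $m+s$ takes fewer than $2L$ values. By (2), each coordinate of $\bar z^L$ therefore has absolute sum at most 2 over those lags. In particular, $|S_L|\le2\lceil N/L\rceil$.

We may assume $N\ge c_0n\log^2N$, since otherwise the bound $N$ suffices. Let $L^*$ be the largest power of two not exceeding $N/(c_0n\log^2N)$. Then $|S_{L^*}|\lesssim n\log^2N$.

For $2\le L\le L^*$, the differences $\psi=\bar x^{L/2}-\bar x^L$ and $\zeta=\bar z^{L/2}-\bar z^L$ form a trajectory from the zero state. Extend them by zero to negative lags. By (5) they satisfy Lemma 5. The $L/2$ lags that occur in $S_{L/2}$ but not in $S_L$ contribute at most 2, so $|S_{L/2}-S_L|\lesssim n\log N$. Summing over at most $\log N$ values of $L$ gives $V\lesssim n\log^2N$. ∎

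### 4.4. Terminal Constraints

The MPC in [1] also has a terminal set. We now allow extra state rows that are imposed at time $N$ only, and include them in the width. The lower bounds above still apply, because the terminal set may equal the state constraint set. The upper bounds fail.

**Proposition 1.** *Allow terminal rows, and let $N\ge2$.*

*(a) There is a fixed plant with two states and one input on which SADF has loss at least $1/(\gamma+2^{2-N})$ for a terminal slab of half-width $\gamma$.*

*(b) Every semialgebraic family with finite worst-case loss on $\Sigma_1$ has dimension at least $N(N-1)/2$.*

*Proof.* (a) Take $\xi_{k+1}=2u_k+\delta_k$ and $\chi_{k+1}=\xi_k-u_k$, with the row $u_k$ and the terminal row $\chi_N/\gamma$. The policy $u_{N-1}=\delta_{N-2}$, with all other inputs zero, has width 1.

For SADF gains $g_s$ of width $R$, put $\varepsilon_0=1-g_0$ and $\varepsilon_s=2g_{s-1}-g_s$. The terminal row gives $\sum_{s\le N-2}|\varepsilon_s|\le\gamma R$. Thus

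$$R\ge g_{N-2}=2^{N-2}\Big(1-\sum_{s\le N-2}2^{-s}\varepsilon_s\Big)\ge2^{N-2}(1-\gamma R).$$

(b) Project the family onto the $N(N-1)/2$ gains with $k<N$. If its dimension is smaller than this, the closure of the projection misses some $K^*$. Impose a fixed box on the state, and add the terminal rows $\lambda(u_k-\sum_{m<k}K^*_{k,m}\delta_m)$ for $k<N$. The width of $K^*$ does not depend on $\lambda$, while the least width in the family tends to infinity with $\lambda$. ∎

## 5. Numerical Examples

The following values come from the formulas above and involve no simulation. For $N=80$, Lemma 1 gives these guarantees under Assumptions 1 and 2.

| Blocks | Partition | Loss at most |
|---|---|---|
| 1 (SADF) | first, $b=81$, $h=1$ | 80 |
| 2 | first, $b=9$, $h=2$ | 16 |
| 4 | first, $b=3$, $h=4$ | 8 |
| 16 | second, $b=9$, $h=2$ | 3 |

By Theorem 6, the first entry cannot be lowered below 79. In Proposition 1(a), take $\gamma=0.01$ and $N=15$, the horizon of the quadcopter example in [1]. Then a policy with one nonzero gain certifies more than 98 times the disturbance risk that any SADF policy can.

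## 6. Conclusions

For a scalar disturbance and time-invariant symmetric constraints, we determined up to constants the worst-case loss caused by limiting the number of affine feedback gains. No constraint-independent semialgebraic family with $O(N)$ gains per input has bounded loss on all plants, while $N^{1+\epsilon}$ gains per input give a loss of $O(1/\epsilon)$. For SADF the loss is also $O(n\log^2N)$, unless a separate terminal set is imposed.

These results concern the feasibility of one finite-horizon problem, and the examples use the end of the horizon in an essential way. We make no claim about closed-loop cost or recursive feasibility, and the upper bounds do not cover obstacle constraints. It remains open whether the logarithms in Theorem 6 can be removed, and what the sharp trade-off is when both $r$ and $n$ are limited.

## Appendix A. Proof of Lemma 1

Let $P$ be a lower triangular $N\times N$ matrix with nonnegative entries and unit row sums. Given a policy $K$, define $\tilde K$ by

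$$\tilde u^m_s=\sum_{m'\le m}P_{m,m'}u^{m'}_s,\qquad s<N-m.$$

This is well defined because earlier columns are longer. The rows of $P$ sum to one, so the states and outputs are averaged in the same way.

Put $\kappa_\Delta=\max_mP_{m,m-\Delta}$. Grouping the terms by $\Delta=m-m'$ gives

$$\sum_{m\le k}|\tilde z^m_{k-m,i}|\le\sum_{\Delta=0}^k\kappa_\Delta\sum_{m'\le k-\Delta}|z^{m'}_{k-\Delta-m',i}|\le W(K)\sum_\Delta\kappa_\Delta .$$

If the rows of $P$ agree within each block, then $\tilde K$ is piecewise Toeplitz. It remains to choose $P$.

For the first partition, use the blocks $b^j\le m+1<b^{j+1}$ with $0\le j<h$. Let row $m$ be uniform on $1\le m'+1\le b^j$. Its nonzero entries equal $b^{-j}$ and have $\Delta\le b^{j+1}-2$. Charging each $\Delta$ to the least such $j$ gives

$$\sum_\Delta\kappa_\Delta\le\sum_{j<h}(b^{j+1}-b^j)b^{-j}=h(b-1).$$

For the second partition, use the blocks $cb^j\le m+1<(c+1)b^j$ with $0\le j<h$ and $1\le c<b$. Let row $m$ be uniform on $(c-1)b^j<m'+1\le cb^j$. Its nonzero entries equal $b^{-j}$ and have $\Delta\le2b^j-2$. Level $j=0$ contributes 1 to $\sum_\Delta\kappa_\Delta$, and each other level contributes at most 2. ∎

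## Appendix B. Proof of Lemma 2

Let $\mathcal K$ be the family. Split the input as $u=(v,\hat u)$, with $Q$ components in $v$ and $q'=(2r+1)Q$ in $\hat u$. Put $T=N-M$ and $I_i=\{t_i,\dots,t_{i+1}-1\}$. For a policy $K$, let $P(K)$ be the $M\times Q$ matrix whose row $m$ is $v^m(0)^\top$, the gain of $v$ at lag zero.

**Step 1: choosing the maneuvers.** Let $\mathcal A$ be the space of $q'\times Q$ polynomial matrices $a(w)$ of degree less than $T$. Let $\mathcal I$ be the semialgebraic set of pairs $(K,a)\in\overline{\mathcal K}\times\mathcal A$ such that $\operatorname{rank}P(K)>r$ and

$$\hat u^m(w)=a(w)v^m(w)\pmod{w^T}\qquad\text{for all }m<M. \tag{B.1}$$

Fix $K$ with $\operatorname{rank}P(K)>r$. Choose $r+1$ of the vectors $v^m(w)$ with independent constant terms. The matrix $V(w)$ with these columns has a left inverse over formal power series. Hence $a\mapsto aV \bmod w^T$ maps $\mathcal A$ onto a space of dimension $q'(r+1)T$.

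The fiber of $\mathcal I$ over $K$ is therefore empty or has at least this codimension in $\mathcal A$. Moreover,

$$q'(r+1)T\ge\tfrac12(2r+1)^2QN>r(2r+2)QN\ge\dim\overline{\mathcal K}.$$

By Section 2.2, $\dim\mathcal I<\dim\mathcal A$. Fix $a$ outside the projection of $\mathcal I$. Then every $K\in\overline{\mathcal K}$ that satisfies (B.1) has $\operatorname{rank}P(K)\le r$.

**Step 2: the constraints.** Define a reference policy as follows. For $m\in I_i$, let $v^m(w)$ be the $i$-th unit vector and let $\hat u^m=av^m$. For $m\ge M$, let $u^m=0$.

Using (3), impose state rows with the outputs

$$\lambda w(\hat u-av),\qquad \lambda w^{N-t_i}v_i\quad(1\le i<Q),\qquad \lambda w^{N-M}\Big(\sum_iv_i-1\Big), \tag{B.2}$$

where $\lambda>0$ is a parameter. For the reference policy, these outputs vanish modulo $w^{N-m}$ in every column $m$.

Call a set $\mathcal S$ of pairs $(m,i)$, with $0\le m<M$ and $0\le i<Q$, *admissible* if the sets $m-I_i$ are pairwise disjoint. For each admissible $\mathcal S$ and each $\sigma\in\{\pm1\}^M$, add a row with output

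$$\sum_{(m,i)\in\mathcal S}\sigma_mw^{M-m}v_i. \tag{B.3}$$

Under the reference policy, the pair $(m,i)$ contributes a term $\pm1$ to column $m'\in I_i$ at index $k=M-(m-m')$ of (2). By admissibility, each $k$ receives at most one term. So these rows have width at most 1.

Finally, add a box on the states and inputs, independent of $\lambda$ and wide enough that the reference policy still has width at most 1. The box makes $\min_KW(K)$ positive. All rows satisfy Assumption 2.

**Step 3: a limit policy.** For each $\lambda$ there is $K_\lambda\in\mathcal K$ of width at most $\mathcal R+1/\lambda$. The input box bounds these gains, so a subsequence converges to some $K\in\overline{\mathcal K}$ as $\lambda\to\infty$. For this $K$ the outputs (B.2) vanish, and the rows (B.3) have width at most $\mathcal R$.

Write $P=P(K)$. The three groups in (B.2) give, in order:

- equation (B.1), and hence $\operatorname{rank}P\le r$;
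- $P_{m,i}=0$ whenever $m<t_i$;
- $\sum_iP_{m,i}=1$ for every $m<M$.

Let $e_m$ be the position of the last nonzero entry in row $m$. Then $t_{e_m}\le m$. Rows with distinct values of $e_m$ are linearly independent, so at most $r$ values occur.

**Step 4: disjoint intervals add up.** Let $\mathcal M$ index a pairwise disjoint collection of the intervals

$$(m-t_{e_m+1},m]=\bigcup_{i\le e_m}(m-I_i).$$

Then $\mathcal S=\{(m,i):m\in\mathcal M,\ i\le e_m\}$ is admissible. Let $z$ be its output (B.3) under $K$. For uniformly random $\sigma$ and $m\in\mathcal M$,

$$\mathbb E\big[\sigma_mz^m_{M-m}\big]=\sum_{i\le e_m}P_{m,i}=1.$$

Taking $k=M$ in (2) gives

$$\mathcal R\ge\mathbb E\sum_{m\in\mathcal M}|z^m_{M-m}|\ge|\mathcal M|.\qquad∎$$

## Appendix C. Proof of Lemma 3

The case $M=0$ is trivial. Otherwise, repeatedly select the smallest right endpoint of a remaining interval and discard all intervals containing it. The intervals whose endpoints were selected are pairwise disjoint. Hence a set of at most $R$ nonnegative integers meets every interval.

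Add 1 to each of these integers to obtain a set $F$, and let $E=\{e_m+1: m<M\}$. For each $\tau\in\{1,\dots,M\}$, the interval of $m=\tau-1$ supplies $e\in E$ and $f\in F$ with

$$\max\{e,f\}\le\tau<e+f. \tag{C.1}$$

In particular, $1\in E\cap F$.

Start from $(a,b)=(1,1)$. While $a+b\le M$, apply (C.1) with $\tau=a+b$. It yields an element of $E$ in $(a,a+b]$ or an element of $F$ in $(b,a+b]$. Replace the corresponding coordinate by that element. The first coordinate changes at most $r-1$ times and the second at most $R-1$ times.

A run of $j$ consecutive changes to one coordinate multiplies $\max\{a,b\}$ by at most $j+1$. Put $\alpha=\min\{r,R\}$ and $\beta=\max\{r,R\}$. One coordinate changes at most $\alpha-1$ times, which contributes a factor of at most $2^{\alpha-1}$. The changes to the other form at most $\alpha$ runs of total length at most $\beta$. By the inequality of arithmetic and geometric means, these contribute at most $(1+\beta/\alpha)^\alpha$. When the process stops,

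$$M+1\le a+b\le2^\alpha(1+\beta/\alpha)^\alpha\le(4\beta/\alpha)^\alpha.\qquad∎$$

## Appendix D. Proof of Lemma 5

Put $H(t,s)=p_t^\top\psi_s$ and

$$\Phi(w)=\sum_{t\ge0,\ s<T}\langle y_t,\zeta_s\rangle w^{s-t}=\sum_d\phi_dw^d.$$

We must bound $\phi_0$. Summing hypothesis 4 along a diagonal gives

$$\phi_d=H(0,d)-H(T-d,T)\qquad(d\le T). \tag{D.1}$$

Hence $\phi_d=0$ for $d\le1-L$, and $w^L\Phi(w)$ is a polynomial. Also $\sum_d|\phi_d|\le6N^2$.

**Step 1: an identity of rank $2n$.** Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. For $0\le a\le T$, define

$$Y_a=\sum_{t<a}y_tw^{-t},\qquad Z=\sum_s\zeta_sw^s,\qquad Y=\sum_ty_tw^{T-t},\qquad Z_a=\sum_{s\ge T-a}\zeta_sw^{s-T},$$

and

$$\Phi_a=\langle Y_a,Z\rangle+\langle Y,Z_a\rangle-\sum_{d>T-a}\phi_dw^d. \tag{D.2}$$

We claim that

$$w^a(\Phi-\Phi_a)=p_a^\top\sum_{s\le T}\psi_sw^s-\psi_{T-a}^\top\sum_{t\ge0}p_tw^{T-t}. \tag{D.3}$$

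For $a=0$ this is (D.1). Let $U_a$ be the right-hand side divided by $w^a$. By hypothesis 4,

$$U_a-U_{a+1}=\sum_s\langle y_a,\zeta_s\rangle w^{s-a}+\sum_t\langle y_t,\zeta_{T-a-1}\rangle w^{T-a-1-t}+\big(H(a,T)-H(0,T-a)\big)w^{T-a}.$$

By (D.1) the last term is $-\phi_{T-a}w^{T-a}$. So $U_a-U_{a+1}=\Phi_{a+1}-\Phi_a$, and (D.3) follows by induction.

**Step 2: bounds on circles.** Let $j$ range over the powers of two with $1\le j\le300n\log N$, and put $J=jL$. Let $\mathbb T_j$ be the circle $|w|=e^{-1/J}$, with normalized arc length. Choose $c_0$ so large that $T/J\ge1+\ln(6N^2)$ for all these $j$. Then $J\le T$, and for $a<J$ the last sum in (D.2) has modulus at most 1 on $\mathbb T_j$.

For $w\in\mathbb T_j$, put $v=(w^a)_{a<J}$ and $g=(w^a\Phi_a)_{a<J}$. By (D.3), the vector $\Phi v-g$ lies in a subspace of $\mathbb C^J$ that has dimension at most $2n$ and does not depend on $w$. Let $\Pi$ be the orthogonal projection onto it, and set

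$$\kappa_j=\frac{\|\Pi v\|^2}{\|v\|^2},\qquad \Gamma_j=\frac{\|g\|}{\|v\|},\qquad \omega_a=\frac{|w|^{2a}}{\|v\|^2}.$$

The weights $\omega_a$ are constant on $\mathbb T_j$ and sum to one. Since $\int_{\mathbb T_j}\|\Pi v\|^2\le\operatorname{tr}\Pi\le2n$ and $\|v\|^2\ge J/e^2$,

$$0\le\kappa_j\le1,\qquad\int_{\mathbb T_j}\kappa_j\le\frac{15n}{jL}. \tag{D.4}$$

We have $\Phi\,(I-\Pi)v=(I-\Pi)g$. Taking norms, and then inner products with $v$, gives

$$|\Phi|\sqrt{1-\kappa_j}\le\Gamma_j,\qquad \Big|\Phi-\sum_{a<J}\omega_a\Phi_a\Big|\le\kappa_j|\Phi|+\sqrt{\kappa_j}\,\Gamma_j. \tag{D.5}$$

Write $\|z\|_\mu^2=\sum_i\mu_i|z_i|^2$, and define

$$\mathcal Y_j^2=\|Y\|_\mu^2+\sum_{a<J}\omega_a\|Y_a\|_\mu^2,\qquad \mathcal Z_j^2=\|Z\|_\mu^2+\sum_{a<J}\omega_a\|Z_a\|_\mu^2.$$

On $\mathbb T_j$, the powers of $w$ in $Y_a$ and $Z_a$ have modulus at most $e$. Those in $Y$ and $Z$ have modulus at most $e^{1-(N-t)/J}$ and $e^{-s/J}$, respectively. The Cauchy–Schwarz inequality and Parseval's identity give

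$$\Gamma_j\le\mathcal Y_j\mathcal Z_j+1,\qquad\int_{\mathbb T_j}\mathcal Y_j^2\lesssim jL. \tag{D.6}$$

By hypothesis 3, the Fourier coefficients $c_s$ of any coordinate of $Z$ or $Z_a$ on $\mathbb T_j$ have absolute sum $O(j)$ in total, and $O(1)$ over any $L$ consecutive indices. In particular, $\mathcal Z_1\lesssim1$.

**Step 3: Poisson averages.** For $j\ge2$ and a function $F$ on $\mathbb T_j$, let $\mathcal P_jF$ be its harmonic extension to the enclosed disk, evaluated on $\mathbb T_1$. This operator is positive and preserves the mean. It multiplies the $d$-th Fourier coefficient by $\varrho^{|d|}$, where $\varrho=e^{-1/L+1/J}\le e^{-1/(2L)}$. Its kernel is at most $(1+\varrho)/(1-\varrho)\le5L$.

For coefficients $c_s$ as in Step 2,

$$\sum_{s,s'}|c_s||c_{s'}|\varrho^{|s-s'|}\lesssim\sum_s|c_s|\lesssim j.$$

Hence $\mathcal P_j(\mathcal Z_j^2)\lesssim j$ everywhere on $\mathbb T_1$. By (D.6) and the Cauchy–Schwarz inequality,

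$$\mathcal P_j\Gamma_j\lesssim1+\sqrt{j\,\mathcal P_j(\mathcal Y_j^2)}. \tag{D.7}$$

**Step 4: choosing a circle for each point.** For $w\in\mathbb T_1$, let $j(w)$ be the least power of two $j\ge2$ with $\mathcal P_j\kappa_j(w)\le1/(2\log N)$. By (D.4), $\mathcal P_j\kappa_j\le75n/j$, so $j(w)\le300n\log N$.

Let $\Omega_j=\{w\in\mathbb T_1:j(w)=j\}$. Then

$$\int_{\Omega_j}\kappa_1^2\le\frac{60\,n\log N}{jL}. \tag{D.8}$$

For $j=2$ this follows from (D.4). For $j\ge4$ it follows from $\kappa_1\le1$ and Markov's inequality applied to $\mathcal P_{j/2}\kappa_{j/2}$.

Fix $w\in\Omega_j$. Seen from $w$, the subset of $\mathbb T_j$ where $\kappa_j>1/2$ has harmonic measure at most $1/\log N$. On that subset the polynomial $w^L\Phi$ has modulus at most $6N^2$. On the rest of $\mathbb T_j$ it has modulus at most $\sqrt2\,\Gamma_j$, by (D.5).

The logarithm of the modulus of a polynomial is subharmonic. Together with the concavity of the logarithm, this gives

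$$\log|w^L\Phi(w)|\le\frac{\log(6N^2)}{\log N}+\log\big(1+\sqrt2\,\mathcal P_j\Gamma_j(w)\big).$$

Since $|w^L|=1/e$ on $\mathbb T_1$, inequality (D.7) yields $|\Phi|\lesssim1+\sqrt{j\,\mathcal P_j(\mathcal Y_j^2)}$ on $\Omega_j$. Using (D.6), (D.8) and the Cauchy–Schwarz inequality,

$$\int_{\mathbb T_1}\kappa_1|\Phi|\lesssim1+\sum_j\sqrt j\,\sqrt{\frac{n\log N}{jL}}\,\sqrt{jL}=1+\sum_j\sqrt{j\,n\log N}\lesssim n\log N, \tag{D.9}$$

because the sum over powers of two is geometric.

**Step 5: the constant coefficient.** For $a<L$, the mean of $\Phi_a$ on $\mathbb T_1$ is

$$\sum_{0\le s<a}\langle y_s,\zeta_s\rangle+\sum_{T-a\le s<T}\langle y_s,\zeta_s\rangle,$$

which has modulus at most 12. By (D.4), (D.6) and $\mathcal Z_1\lesssim1$,

$$\int_{\mathbb T_1}\sqrt{\kappa_1}\,\Gamma_1\lesssim1+\sqrt{n/L}\,\sqrt L\lesssim\sqrt n.$$

The mean of $\Phi$ on $\mathbb T_1$ is $\phi_0$. Integrating the second inequality in (D.5) over $\mathbb T_1$ and using (D.9), we obtain $|\phi_0|\lesssim n\log N$. ∎
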